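# TAGGED ELO: ONLINE BRADLEY–TERRY ESTIMATION UNDER ARBITRARY MATCHMAKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rating systems are deployed with matchmakers that react to the ratings, neglect parts of the population and change policy over time. Convergent Elo decays each participant's gain with their comparison count, and its convergence theorem assumes i.i.d. pairings. We introduce Tagged Elo (TElo), which replaces the count by one random real number per participant and computes the gain of a match from the distance between the two numbers. For a finite population with fixed Bradley–Terry strengths, we prove that TElo converges almost surely under every matchmaker, including an adversary who sees the entire state. It recovers the strength difference of any two participants joined by a path of pairs that meet infinitely often, however rarely they meet. For a fixed population, once the history contains a sufficiently large number $k$ of consecutive rounds that each connect all participants, the error is $O(k^{-1/2}\log^2k)$ with high probability, whatever the lengths of the rounds. The exponent is optimal even for offline estimators. Under misspecification and i.i.d. matchmaking with connected support, the same rule converges to the same target as Convergent Elo. In contrast, no assignment of participant gains that depends only on earlier pairings is consistent for all strengths and all schedules in which every pair meets infinitely often. A variant of TElo extends the consistency result to logistic regression with covariates chosen adaptively from a finite set.

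## 1 INTRODUCTION

### 1.1 Motivation and Paper Outline

Anonymous (2026) argues that a leaderboard for a fixed population is an estimator, and should be judged by whether it converges. Their Convergent Elo (CElo) does converge when pairs are drawn independently from one fixed distribution, and they leave adaptive matchmaking and finite-time theory open. These questions matter because real matchmakers are seldom i.i.d. An arena directs votes towards unresolved comparisons, a ladder pairs neighbours in rating, and regional leagues play each other only occasionally.

The data themselves demand very little. In the Bradley–Terry (BT) model, a pair that meets infinitely often reveals its strength difference, and differences add along paths. An estimator with access to the whole history can therefore recover the strengths whenever these pairs form a connected graph. We ask whether an Elo-type system can do the same, and at what speed, when each participant holds a rating and one further number and each match updates only its two participants.

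We show that it can, with the optimal exponent in the rate. The further number cannot simply count matches. Section 2 defines the algorithm, Section 3 states the guarantees, and Section 4 gives lower bounds. All longer proofs are in Appendix A.

### 1.2 Clocks and Tags

Consider two leagues, $\{1,2\}$ and $\{3,4\}$, which play internally almost all the time. Every participant accumulates a large count and hence a small gain. If matches between the leagues are rare enough, their gains are summable, and unlimited evidence about the gap between the leagues has only a bounded effect on the ratings. A count records how often a participant has played. It does not record whether that participant is well compared with the *present opponent*.

TElo gives each participant a *tag* in $[0,1]$, unrelated to strength. Distant tags produce a large gain and nearby tags a small one. After a match, with probability equal to the gain, both tags are redrawn uniformly from the interval between them. Tags within a league then cluster, so internal gains decay. The two leagues cluster at different points, so a match between them keeps a large gain. When such a match triggers a redraw, it also separates its participants from their own leagues. This raises the internal gains again and lets the correction spread.

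The difficulty is that the matchmaker sees the tags and may try to steer two leagues to the same point without letting them exchange enough information. The central step of our analysis shows that this cannot be done.

### 1.3 Related Work

**Pairwise rating.** Our starting point is the convergence theorem of Anonymous (2026). Olesker-Taylor & Zanetti (2024) give finite-time bounds for projected, time-averaged Elo under i.i.d. matchmaking. For arbitrary schedules, Tang et al. (2025) observe that Elo inherits the regret bound of online gradient descent. Such a bound does not imply consistency, since a rarely played pair contributes little regret. Han et al. (2026) analyse batch BT estimation on general comparison graphs.

**Stochastic approximation and consensus.** Asynchronous stochastic approximation typically needs either a contraction (Tsitsiklis, 1994) or conditions on relative update frequencies (Borkar, 1998). For the related problem of linear consensus with additive noise and a common gain sequence, Chen et al. (2017) let the time needed to reconnect the network grow as $t^\delta$ and identify $\delta=1/2$ as critical. Our gains depend on the pair, and we need no bound on reconnection times. For the classical stochastic gradient identification algorithm, Yao & Zhang (2025) prove consistency when the condition number of the design is $O(\log^\alpha r_n)$, where $\alpha<1$ and $r_n$ is the total regressor energy. Theorem 5 needs no condition-number bound, but uses a different gain and assumes finitely many possible regressors.

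**Sources of the ideas.** Li & Xie (2025) reduce the step size of SGD when two coupled runs become close, and Burda et al. (2019) measure novelty by the error in fitting a random target. Tags are auxiliary processes in the same spirit. Redrawing with a decreasing probability recalls the approximate counter of Morris (1978). From noiseless consensus we borrow the notion of infinite flow (Touri & Nedić, 2011), the use of sorted partial sums (Hendrickx & Tsitsiklis, 2013), and the induction over subgroups behind total $s$-energy bounds (Chazelle, 2011). Theorem 4 is a noisy counterpart of convergence results for unrestricted products of projections (Amemiya & Ando, 1965; Elsner et al., 1992). To our knowledge, the tag rule and its guarantees against adaptive schedules are new.

### 1.4 Contributions

**Consistency without assumptions on matchmaking.** For a finite BT population, TElo converges under every matchmaker and is exact on each component of the graph of infinitely repeated pairs (Theorem 1). It uses no identities, counts, tuning parameters or knowledge of the population size.

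**A rate governed by connectivity.** Beyond a threshold that does not depend on the matchmaker, the error is bounded in terms of how well the history connects the population (Theorem 2). Extra matches within a subgroup never weaken this bound.

**Misspecification and general designs.** Under i.i.d. matchmaking with connected support, TElo retains CElo's limit without BT realisability (Theorem 3). A linear variant is consistent for finite families of team comparisons and covariates (Theorem 5).

**Limits of counting.** Participant gains determined by earlier pairings cannot achieve Theorem 1 (Proposition 2). A separate counter for every pair, with the usual power-law gain, cannot achieve Theorem 2 (Proposition 3).

## 2 MODEL AND ASSUMPTIONS

Let $V=\{1,\dots,N\}$ with $N\ge2$, let $F(t)=1/(1+e^{-t})$, and let $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$. After $n$ matches, the ratings are $R_n\in\mathbb R^N$ and the tags are $S_n\in[0,1]^N$. Initially $R_0=0$ and the tags are independent and uniform.

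Match $n+1$ has participants $E_{n+1}=(i,j)$, design vector $m_{n+1}=\hat e_i-\hat e_j$, and score $Y_{n+1}\in[0,1]$ for $i$. Its *gap* and *gain* are

$$g_n:=|S_{n,i}-S_{n,j}|,\qquad \lambda_n:=\varphi(g_n),\qquad \varphi(g):=\tfrac12\exp\Big(-\sqrt{\log(1/g)}\Big).\tag{1}$$

The ratings receive the Elo update

$$R_{n+1}=R_n+\lambda_n\big(Y_{n+1}-F(m_{n+1}^\top R_n)\big)m_{n+1}.\tag{2}$$

With probability $\lambda_n$ there is a *redraw*: the tags of $i$ and $j$ are replaced by two independent uniform points of the interval between them. All other tags are unchanged. Almost surely the tags remain distinct, and $\mathbf 1^\top R_n=0$ throughout.

**Model assumptions.** Let $\mathcal F_n$ contain the full history after match $n$, including all tags and random choices, and put $\mathcal G_n:=\mathcal F_n\vee\sigma(E_{n+1})$. The redraw decision and the two new positions are generated from three independent uniform variables, independent of $\mathcal G_n$. A *matchmaker* is any rule for choosing the pairs. It may be randomised and may use all of $\mathcal F_n$. Except in Section 3.3, outcomes follow the BT model (Bradley & Terry, 1952): for a fixed $\theta\in\mathbb R^N$,

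$$\mathbb E[Y_{n+1}\mid\mathcal G_n]=F(m_{n+1}^\top\theta).\tag{3}$$

We write $\Delta:=\max_i\theta_i-\min_i\theta_i$. Tags and ratings are treated as exact real numbers.

**Connectivity.** A *cut* is a nonempty proper subset $A\subset V$. A match *crosses* $A$ if exactly one of its participants lies in $A$. Let $G_\infty$ be the random graph of pairs that meet infinitely often.

The *sustained connectivity* $\kappa_n$ is the largest integer $M\ge2$ such that the first $n$ matches can be divided into $\lceil\log^3M\rceil$ consecutive blocks, each crossing every cut at least $M$ times. If there is no such $M$, set $\kappa_n=0$. The order of matches within a block is unrestricted. Note that $\kappa_n\to\infty$ exactly when $G_\infty$ is connected.

## 3 CONVERGENCE THEORY

### 3.1 Almost-sure convergence of TElo

**Theorem 1 (Convergence under every matchmaker).** *Under (3), for every matchmaker, $R_n$ converges almost surely to a finite vector $R_\infty$, and*

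$$R_{\infty,i}-R_{\infty,j}=\theta_i-\theta_j$$

*whenever $i$ and $j$ lie in the same component of $G_\infty$. In particular, $R_n\to\Pi\theta$ almost surely on the event that $G_\infty$ is connected.*

Participants may retire and the population may split permanently. The algorithm need not detect either event.

*Proof idea.* The expected number of redraws with gap at least $e^{-\ell}$ is polynomial in $\ell$, which gives $\sum_n\lambda_n^2<\infty$. The ratings therefore converge, and are exact on pairs of infinite total gain (Theorem 4). Suppose two groups keep meeting but receive finite total gain across their boundaries. Their tags must then approach a common point. However, at every scale there is a fixed positive probability that one group's redraws stay low and the other's stay high, whatever the matchmaker does. The groups can avoid this at infinitely many scales only with probability zero.

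### 3.2 Rate of convergence

**Theorem 2 (Uniform rate).** *Assume (3). For every $\delta\in(0,1)$ there is $M_0=M_0(N,\Delta,\delta)$ such that, for every matchmaker, with probability at least $1-\delta$,*

$$\|R_n-\Pi\theta\|_\infty\le33\,N^{7/2}e^{\Delta}\sqrt{\frac{\log\log\kappa_n}{\kappa_n}}\qquad\text{for all }n\text{ with }\kappa_n\ge M_0.\tag{4}$$

Call a stretch of matches a *round* if its comparison graph connects $V$. A history containing $k$ consecutive rounds has $\kappa_n\ge\lfloor k/\lceil\log^3k\rceil\rfloor$ for large $k$. This gives the following consequence.

**Corollary 1 (Rate in rounds).** *Assume (3). There are $C=C(N,\Delta)$ and $k_0=k_0(N,\Delta,\delta)$ such that, for every matchmaker, with probability at least $1-\delta$, we have $\|R_n-\Pi\theta\|_\infty\le Ck^{-1/2}\log^2k$ whenever the first $n$ matches contain $k\ge k_0$ consecutive rounds.*

The total number of matches does not appear in either bound. Proposition 1 shows that the exponent $1/2$ cannot be improved.

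*Proof idea.* Let $e^{-\ell}$ be the range of the tags. Sustained connectivity $M$ forces $\ell\ge\lfloor\log^2M\rfloor$, so all gains are $O(1/M)$. Conversely, $\ell$ cannot increase by $\ell^{1/3}$ unless every cut receives a unit of gain, which contracts the rating error by a fixed factor. Over such a stretch the bound $\frac12e^{-\sqrt\ell}$ on the gains barely changes. The error therefore falls faster than the noise level and soon reaches it. This is the reason for the slowly varying function in (1).

### 3.3 Statistical target under misspecification

Pair-dependent gains could in principle reweight the comparisons and change the target of a misspecified model. Slow variation of $\varphi$ prevents this under i.i.d. matchmaking.

Let $(V,E)$ be a connected graph with oriented edges, and write $m_e$ for the design vector of $e$. Suppose that

$$\mathbb P(E_{n+1}=e\mid\mathcal F_n)=q_e>0,\qquad \sum_{e\in E}q_e=1,\qquad \mathbb E[Y_{n+1}\mid\mathcal G_n]=p_{E_{n+1}},\tag{5}$$

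where the means $p_e\in(0,1)$ are arbitrary. The convex loss

$$\mathcal L_q(r):=\sum_{e\in E}q_e\big[\log(1+e^{m_e^\top r})-p_e\,m_e^\top r\big]$$

has a unique minimiser $z_q^*$ on $\mathbf 1^\perp$, which is the $q$-weighted KL-optimal BT fit (Anonymous, 2026, Lemma 5 and Proposition 1).

**Theorem 3 (Misspecified limit).** *Under (5), $R_n\to z_q^*$ almost surely.*

Thus one rule has both the limit that CElo attains in the i.i.d. setting and the guarantees of Theorems 1 and 2. We claim no rate under misspecification.

### 3.4 General finite designs

Team games, home advantage and categorical covariates lead to design vectors other than $\hat e_i-\hat e_j$. Let $\mathcal M\subset\mathbb R^d\setminus\{0\}$ be finite, let $m_{n+1}\in\mathcal M$ be $\mathcal G_n$-measurable, and assume (3) with $\theta\in\mathbb R^d$ and $Y_{n+1}\in[0,1]$. Consider recursion (2) in $\mathbb R^d$, started at zero.

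**Theorem 4 (Square-summable gains).** *In this setting, let $\lambda_n\in[0,1]$ be any $\mathcal G_n$-measurable gains with $\sum_n\lambda_n^2<\infty$ almost surely. Then, almost surely, $R_n$ converges to a finite limit $R_\infty$, and $m^\top R_\infty=m^\top\theta$ for every $m\in\mathcal M$ with $\sum_n\lambda_n\mathbf 1\{m_{n+1}=m\}=\infty$.*

For general designs we use a linear tag rule. Draw $S_0$ uniformly from $[0,1]^d$ and set $\lambda_n:=\min\{1,(m_{n+1}^\top S_n)^2\}$. With probability $\lambda_n$, redraw by setting

$$S_{n+1}=S_n-W_{n+1}\frac{m_{n+1}^\top S_n}{\|m_{n+1}\|^2}\,m_{n+1},\tag{6}$$

where $W_{n+1}$ is a fresh uniform variable on $(0,1)$. Otherwise $S_{n+1}=S_n$.

**Theorem 5 (Consistency for finite designs).** *Under this rule, for every adaptive choice of designs from the finite set $\mathcal M$, almost surely $R_n$ converges and $m^\top R_\infty=m^\top\theta$ for every design $m$ used infinitely often.*

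The rule stores $2d$ numbers, changes only coordinates in the support of the current design, and does not need to know $\mathcal M$. For team games, $|\mathcal M|$ may be exponential in $d$.

## 4 LOWER BOUNDS

Throughout this section, scores are independent Bernoulli variables satisfying (3) and schedules are deterministic.

### 4.1 What any estimator requires

**Proposition 1 (Cut bound).** *Let $n\le\infty$, and suppose the first $n$ matches cross a cut $A$ at most $c$ times, where $1\le c<\infty$. Fix $i\in A$, $j\notin A$ and $\theta$. Every estimator of the strength difference between $i$ and $j$ based on these matches errs by at least $1/(2\sqrt c)$, with probability at least $3/8$, under one of $\theta$ and $\theta+c^{-1/2}\mathbf 1_A$.*

*Proof.* Since $F'\le1/4$, each crossing match contributes at most $1/(8c)$ to the KL divergence between the two laws, and other matches contribute nothing. By Pinsker's inequality their total variation distance is at most $1/4$. The two target values differ by $c^{-1/2}$, so the two error probabilities sum to at least $3/4$. □

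Taking $n=\infty$ shows that differences between components of $G_\infty$ cannot be estimated consistently. Taking $k$ rounds that each cross $A$ once shows that Corollary 1 is optimal in $k$ up to the logarithmic factor.

### 4.2 What clocks and counters cannot do

A *clock rule* multiplies the Elo innovation by a nonnegative diagonal gain matrix that is a deterministic function of $E_1,\dots,E_n$. This class contains fixed-gain Elo, global decay, and CElo with any gain schedule.

**Proposition 2 (No clock rule is universally consistent).** *Let $N=4$. For every clock rule there is a schedule in which every pair meets infinitely often, but $\mathbb P(\Pi R_n\to\Pi\theta)<1$ for $\theta=0$ or for $\theta=(1,1,0,0)$.*

For CElo with decay exponent $\alpha$, the proof applies to a simple schedule. Alternate $(1,2)$ and $(3,4)$, and insert a match between the leagues at times $\lfloor k^{1/\beta}\rfloor$, where $0<\beta<\alpha$. On this same schedule TElo has error $O(n^{-\beta/2}\log^2n)$ almost surely.

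One could instead keep a counter for each of the $\binom N2$ pairs, and use gain $(1+k)^{-\alpha}$ after $k$ previous meetings, with $1/2<\alpha\le1$. Theorem 4 shows that this is consistent. It has no uniform rate, because a pair's gain never recovers once it has decayed.

**Proposition 3 (Pair counters have no uniform rate).** *Let $N=3$ and $\theta=(0,0,3)$. For every $M\ge2$ there are a schedule and a time $n$ with $\kappa_n\ge M$ at which the pair-counter rule has $\|R_n-\Pi\theta\|_\infty\ge1/2$ with probability at least $0.99$.*

*Proof.* Play $(1,2)$ for $T$ matches. By Theorem 4 and conservation of the rating sum, $R_{T,1}\to0$ almost surely as $T\to\infty$. Then play $k=M\lceil\log^3M\rceil$ rounds consisting of $(1,2)$ and $(2,3)$. These move the first rating by at most $kT^{-\alpha}$, while its target is $-1$. Take $T$ large. □

## 5 CONCLUSION AND FUTURE WORK

For a finite BT population, one additional real number per participant lets Elo learn every difference that the schedule identifies. When the schedule keeps the whole population connected, it learns at the square-root rate in the number of connected rounds, up to logarithmic factors. Neither conclusion restricts the matchmaker.

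These results establish what a two-participant update can achieve, and several practical questions remain. Our proof gives a very large threshold $M_0$, and we do not know whether a rule with this little state can have a threshold polynomial in $N$. The tags require increasing numerical precision. Both participants receive the same gain, so a newcomer can temporarily disturb an established rating. Finally, the rate is proved only for pairwise designs, and we report no experiments.

## A STATEMENTS AND PROOFS

*Step $n$* means match $n+1$, and $I_{n+1}$ indicates a redraw at that step. Thus $\mathbb E[I_{n+1}\mid\mathcal G_n]=\lambda_n$. Stopping times refer to $(\mathcal G_n)$ and may be infinite. We use three standard results.

- **Robbins–Siegmund (1971).** If nonnegative adapted sequences satisfy $\mathbb E[Z_{n+1}\mid\mathcal G_n]\le Z_n-U_n+B_n$ and $\sum B_n<\infty$ almost surely, then almost surely $Z_n$ converges to a finite limit and $\sum U_n<\infty$.
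- **Conditional Borel–Cantelli** (Hall & Heyde, 1980, Chapter 2). Almost surely, infinitely many events of an adapted sequence occur exactly when the sum of their one-step conditional probabilities diverges. Hence a pair or design is redrawn infinitely often exactly when its total gain is infinite.
- **Hoeffding's lemma.** A centred variable $\varepsilon$ supported on an interval of length one satisfies $\mathbb Ee^{t\varepsilon}\le e^{t^2/8}$.

### A.1 Convergence under square-summable gains

For $v\in\mathbb R^d$, define

$$r(v):=\min\Big(\{1\}\cup\Big\{\frac{|m^\top v|}{2\|m\|}:m\in\mathcal M,\ m^\top v\ne0\Big\}\Big)>0.$$

If $\|x-v\|\le r(v)$ and $m\in\mathcal M$ has $m^\top v\neq0$, then

$$|m^\top(x-v)|\le r(v)\|m\|\le|m^\top x|.\tag{7}$$

*Proof of Theorem 4.* Put $x_n:=R_n-\theta$ and $K:=\max_{m\in\mathcal M}\|m\|^2$. The quantity $h_n:=F(m_{n+1}^\top R_n)-F(m_{n+1}^\top\theta)$ has the sign of $m_{n+1}^\top x_n$. For every $v$,

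$$\mathbb E[\|x_{n+1}-v\|^2\mid\mathcal G_n]\le\|x_n-v\|^2-2\lambda_nh_nm_{n+1}^\top(x_n-v)+K\lambda_n^2.\tag{8}$$

With $v=0$, Robbins–Siegmund shows that $(x_n)$ is bounded and that the nonnegative terms $U_n:=2\lambda_nh_nm_{n+1}^\top x_n$ are summable.

Now fix $v$ and set $Z_n:=\min\{\|x_n-v\|^2,r(v)^2\}$. If $\|x_n-v\|\ge r(v)$, then $Z_{n+1}\le Z_n$. Otherwise, the term $-2\lambda_nh_nm_{n+1}^\top(x_n-v)$ in (8) is nonpositive when $m_{n+1}^\top v=0$, and is at most $U_n$ in the remaining case, by (7). Therefore

$$\mathbb E[Z_{n+1}\mid\mathcal G_n]\le Z_n+U_n+K\lambda_n^2,$$

and $Z_n$ converges almost surely. This holds simultaneously for all $v$ in a countable set containing a dense subset of each of the finitely many subspaces $(\mathcal M')^\perp$, $\mathcal M'\subseteq\mathcal M$.

Fix such a sample path and a limit point $v^*$ of $(x_n)$. Choose $v$ from the countable set, close to $v^*$ and orthogonal to exactly the same designs. As $v\to v^*$ we have $r(v)\to r(v^*)$, so we may assume $\|v-v^*\|<r(v)$. The limit of $Z_n$ must then be $\|v-v^*\|^2$, giving $\limsup_n\|x_n-v^*\|\le2\|v-v^*\|$. Hence $x_n\to v^*$.

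If $m^\top v^*\ne0$, then $U_n/\lambda_n$ is eventually bounded away from zero on steps with design $m$ and positive gain. Summability of $U_n$ forces the total gain of $m$ to be finite. □

*Proof of Theorem 5.* A redraw reduces $\|S_n\|^2$ by $(2W_{n+1}-W_{n+1}^2)(m_{n+1}^\top S_n)^2/\|m_{n+1}\|^2$, and $\mathbb E[2W_{n+1}-W_{n+1}^2]=2/3$. Thus

$$\mathbb E\sum_n\lambda_n^2\le\mathbb E\sum_nI_{n+1}(m_{n+1}^\top S_n)^2\le\tfrac32Kd.\tag{9}$$

Let $\mathcal W$ be the span of the designs with infinite total gain. By Theorem 4, it suffices to show that $\mathcal W$ contains every design used infinitely often.

Let $v$ be a limit point of the bounded sequence $(S_n)$. By (9), all sufficiently late redraws have $|m_{n+1}^\top S_n|<r(v)\|m_{n+1}\|$. Take a late time with $\|S_n-v\|\le r(v)$. By (7), the next redraw has a design orthogonal to $v$, so it does not increase $\|S_n-v\|$. By induction the distance never increases again, and $S_n\to v$. Also $v\perp\mathcal W$.

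Let $P$ be the orthogonal projection onto $\mathcal W^\perp$. Eventually every redrawn design lies in $\mathcal W$, so $PS_n=v$ for all large $n$. If $m\notin\mathcal W$ is used infinitely often, its gains tend to zero, whence $m^\top v=0$. Then $(Pm)^\top S_n=0$ for all large $n$, with $Pm\ne0$.

This event is null. There are finitely many possibilities for $Pm$ and, for fixed $n$, finitely many sequences of designs and redraw decisions. For each fixed sequence, (6) expresses $S_n$ as $S_0$ multiplied by an invertible matrix that depends only on $W_1,\dots,W_n$. These variables are independent of $S_0$, which has a density. □

### A.2 The tag process

We return to the pairwise rule of Section 2. This subsection makes no assumption about outcomes. Constants $C$ depend only on $N$.

For $A\subseteq V$, let $\rho_n(A)$ be the range of the tags in $A$, and let $D_n(A)$ be the sum of their squared deviations from their mean. Then

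$$\tfrac12\rho_n(A)^2\le D_n(A)\le N\rho_n(A)^2.$$

The interval spanned by the tags in $A$ can grow only at a redraw crossing $A$. In particular, $\rho_n:=\rho_n(V)$ is nonincreasing.

To *split* $A$ at time $\sigma$ is to divide it into two parts at the widest spacing between consecutive tags. Up to and including the first redraw that crosses either part, every match between the parts has gap at least $\rho_\sigma(A)/N$.

Write $\varphi_\ell:=\varphi(e^{-\ell})=\frac12e^{-\sqrt\ell}$. Subadditivity of the square root gives

$$\varphi(tg)\ge e^{-\sqrt{\log(1/t)}}\varphi(g),\qquad 0<t\le1.\tag{10}$$

**Lemma 1 (Decay of dispersion).** *Let $\sigma\le\sigma'$ be stopping times and $\eta>0$. Let $\mathcal E\in\mathcal G_{\sigma'}$ be an event on which $\sigma'<\infty$, no redraw crosses $A$ during $[\sigma,\sigma')$, and*

$$\sum_{\sigma\le n<\sigma',\ E_{n+1}\subseteq A}(\lambda_n+I_{n+1})g_n^2\ge\eta\,\rho_\sigma(A)^2/N^2.$$

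*Then, on $\{\sigma<\infty\}$,*

$$\mathbb E[D_{\sigma'}(A)\mathbf 1_{\mathcal E}\mid\mathcal G_\sigma]\le\big(1+\eta/(6N^3)\big)^{-1}D_\sigma(A).$$

*Proof.* A redraw inside $A$ with gap $g$ reduces the expected sum of squared distances to the old mean by $g^2/2-g^2/6=g^2/3$. Recentring can only reduce it further. Hence $D_n(A)$ plus one sixth of the displayed running sum is a nonnegative supermartingale, provided we set it to zero from the first redraw crossing $A$ onwards. On $\mathcal E$, the sum is at least $\eta D_{\sigma'}(A)/N^3$. Apply optional stopping. □

**Lemma 2 (Counting redraws).** *For $\ell\ge1$, the expected number of redraws with gap at least $e^{-\ell}$ is at most $C\ell^{N-1}$. Consequently, for integers $\ell\ge0$,*

$$\mathbb E\sum_n\lambda_n^2\,\mathbf 1\{g_n\le e^{-\ell}\}\le C(\ell+1)^N\varphi_\ell.\tag{11}$$

*Proof.* Fix $\ell\geq 1$. Let $a_k$ be the least uniform bound on the conditional expected number of such redraws inside a set $A$ of at most $k$ participants, counted from a stopping time until the first redraw crossing $A$. Then $a_1=0$.

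For $|A|\ge2$, divide the counting period into stages. At the start of a stage, split $A$. The stage ends with the first redraw between its two parts. Let $Z_j$ be the value of $D(A)$ at the start of stage $j\ge0$, or zero if that stage is not reached. Lemma 1 with $\eta=1$ gives $\mathbb EZ_j\le N(1+1/(6N^3))^{-j}$, conditionally on the starting history.

A stage can contain a counted redraw only if $Z_j\ge e^{-2\ell}/2$. By Markov's inequality, the expected number of these stages is at most

$$\sum_{j\ge0}\min\big\{1,\ 2Ne^{2\ell}(1+1/(6N^3))^{-j}\big\}\le C\ell.$$

Each contributes at most $1+2a_{k-1}$ in conditional expectation. Thus $a_k\le C\ell(1+2a_{k-1})$, and $a_N\le C\ell^{N-1}$.

The left side of (11) equals $\mathbb E\sum_nI_{n+1}\lambda_n\mathbf 1\{g_n\le e^{-\ell}\}$. Grouping gaps into the intervals $(e^{-k-1},e^{-k}]$ bounds it by $C\sum_{k\ge\ell}(k+1)^{N-1}\varphi_k\le C(\ell+1)^N\varphi_\ell$. □

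**Lemma 3 (Agreement requires gain).** *Let $A,B\subset V$ be disjoint and nonempty, and let $f(a,b)$ be the total gain of steps in $[a,b)$ that cross $A$ or $B$. Given a stopping time $\sigma_0$, let $\sigma_{k+1}$ be the first $n>\sigma_k$ with $\rho_n(A\cup B)<\rho_{\sigma_k}(A\cup B)/4$. Then, with $p:=(4N)^{-2N}/8$,*

$$\mathbb P\big(\sigma_k<\infty,\ f(\sigma_0,\sigma_k)<1\big)\le(1-p)^k.$$

*Proof.* It suffices to prove the case $k=1$ conditionally on $\mathcal G_{\sigma_0}$, and then iterate.

Put $\rho:=\rho_{\sigma_0}(A\cup B)$ and $\eta:=\rho/(4N)$. Some tag in $A$ and some tag in $B$ differ by at least $\rho/2$. Indeed, either the two extreme tags lie in different sets, or any tag of the other set is that far from one extreme. Exchanging the sets if necessary, call these values $u$ for $A$ and $v\ge u+\rho/2$ for $B$.

We use $u$ and $v$ as moving thresholds. A member of $A$ is *low* if its tag is at most $u$, and a member of $B$ is *high* if its tag is at least $v$. Until $f(\sigma_0,n)$ first reaches one, impose three requirements.

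1. No match crossing $A$ or $B$ triggers a redraw.
2. A redraw between a low and a non-low member of $A$ puts both tags at or below $u+\eta$. We then increase $u$ by $\eta$.
3. A redraw between a high and a non-high member of $B$ puts both tags at or above $v-\eta$. We then decrease $v$ by $\eta$.

While these hold, the numbers of low and high members never decrease. Each redraw of type 2 or 3 strictly increases one of them, so there are fewer than $N$ such redraws. The thresholds therefore remain at least $\rho/2-N\eta=\rho/4$ apart, and $\rho_n(A\cup B)\ge\rho/4$.

Reveal each redraw decision before the new positions. A redraw of type 2 or 3 samples from an interval of length at most $\rho$, so it meets its requirement with conditional probability at least $(4N)^{-2}$. The matches in requirement 1 have total gain at most $3/2$. Since $1-\lambda\ge4^{-\lambda}$ for $\lambda\le1/2$, the product of their success probabilities is at least $1/8$.

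The indicator that all requirements have held so far, divided by the product of the successive conditional success probabilities, is thus a mean-one martingale bounded by $1/p$. All requirements therefore hold throughout with probability at least $p$. On that event we cannot have both $\sigma_1<\infty$ and $f(\sigma_0,\sigma_1)<1$. □

**Lemma 4 (No component is missed).** *Almost surely, the graph of pairs with infinite total gain has the same components as $G_\infty$.*

*Proof.* Let $A$ be a component of the former graph. Eventually no redraw crosses $A$, so the intervals spanned by its tags are nested. Suppose their lengths stay above some $\eta>0$. Split $A$ at any late time. Some pair between the parts is redrawn infinitely often, and the next redraw between the parts has gap at least $\eta/N$. This happens infinitely often, contradicting Lemma 2. Hence the tags in $A$ converge to a common point.

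Suppose an edge of $G_\infty$ joins two distinct components $A$ and $B$. Its total gain is finite, so its gap tends to zero along its matches. The two limiting points coincide, and $\rho_n(A\cup B)\to0$. The total gain crossing $A$ or $B$ is finite, so it is less than one after some time $n_0$. With $\sigma_0=n_0$, the event in Lemma 3 then holds for every $k$. This has probability zero for each of the countably many choices of $A,B,n_0$. □

*Proof of Theorem 1.* Equation (11) with $\ell=0$ gives $\sum_n\lambda_n^2<\infty$ almost surely. Apply Theorem 4 and Lemma 4, adding differences along paths. The last assertion uses $\mathbf 1^\top R_n=0$. □

### A.3 The rate

For integers $\ell\ge2$ and a cut $A$, define

$$\tau_\ell:=\inf\{n:\rho_n\le e^{-\ell}\},\qquad \ell^+:=\ell+\lceil\ell^{1/3}\rceil,\qquad \gamma_\ell:=\sqrt{(N+2)\varphi_\ell\log\ell},$$

$$f_A(a,b):=\sum_{a\le n<b}\lambda_n\mathbf 1\{E_{n+1}\text{ crosses }A\}.$$

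From time $\tau_\ell$ onwards, all gains are at most $\varphi_\ell\le\gamma_\ell$. For large $\ell$, the sequence $\gamma_\ell$ decreases to zero, and $\gamma_\ell/\gamma_{\ell^+}\to1$.

A sequence of statements holds *with summable exceptions* if its failure probabilities are bounded by a summable sequence depending only on $N$. These bounds are therefore uniform over matchmakers.

**Lemma 5 (Tags keep up with the schedule).** *With summable exceptions in $M$, every $n$ with $\kappa_n=M$ satisfies $n\ge\tau_{\lfloor\log^2M\rfloor}$.*

*Proof.* Put $\ell:=\lfloor\log^2M\rfloor$, $J:=\lceil\log^3M\rceil$ and $b_0:=0$. Let $b_{j+1}$ be the first time by which the steps since $b_j$ have crossed every cut $M$ times. If $\kappa_n=M$, then $b_J\le n$.

Suppose $b_j<\infty$ and $\rho_{b_j}>e^{-\ell}$, and split $V$ at time $b_j$. Until a redraw occurs between the parts, each match between them has gain at least $\eta/M$ by (10), where $\eta:=\frac12e^{-\sqrt{\log N}}$. A completed block contains either such a redraw or $M$ such matches. In both cases the hypothesis of Lemma 1 holds for $A=V$. Iteration and Markov's inequality give

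$$\mathbb P(b_J<\infty,\ \rho_{b_J}>e^{-\ell})\le2Ne^{2\log^2M}\big(1+\eta/(6N^3)\big)^{-\log^3M},$$

which is summable in $M$. □

**Lemma 6 (Tags do not outrun the gains).** *With summable exceptions in $\ell$, if $\tau_{\ell^+}<\infty$ then $f_A(\tau_\ell,\tau_{\ell^+})\ge1$ for every cut $A$.*

*Proof.* Put $h:=\ell^{1/6}$. Call a redraw *sharp* if it multiplies the distance between its two tags by less than $e^{-h}$. Each redraw is sharp with conditional probability at most $2e^{-h}$. By Lemma 2, outside an event of probability $C\ell^{N-1}e^{-h}+2e^{-\ell}$, no redraw with gap at least $e^{-\ell^+-1}$ is sharp and $\rho_0>e^{-\ell}$. Work outside this event, with $\tau_{\ell^+}<\infty$.

Every step $n<\tau_{\ell^+}$ satisfies $\rho_{n+1}\ge e^{-h}\rho_n/2$. To see this, first suppose $g_n\le\rho_n/2$. Then at most one extreme tag moves, and the range falls by at most $g_n$. If $g_n>\rho_n/2$, a redraw is not sharp, and the two new tags alone give the bound.

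Use the times $\sigma_j$ of Lemma 3 with $B=V\setminus A$ and $\sigma_0=\tau_\ell$. Put $k:=\lfloor h/2\rfloor$. For large $\ell$ we have $(k+2)(h+\log8)\le h^2\le\ell^+-\ell$. Induction therefore gives

$$\sigma_j\le\tau_{\ell^+},\qquad \log(1/\rho_{\sigma_j})\le\ell+(j+1)(h+\log8),\qquad 0\le j\le k.$$

Thus $f_A(\tau_\ell,\tau_{\ell^+})<1$ implies the event in Lemma 3. Over all cuts, this has probability at most $2^N(1-p)^{\lfloor h/2\rfloor}$. All these bounds are summable. □

Define the noise across $A$ by

$$\varepsilon^A_{n+1}:=\big(Y_{n+1}-F(m_{n+1}^\top\theta)\big)\,\mathbf 1_A^\top m_{n+1}.$$

**Lemma 7 (Noise across cuts).** *Under (3), with summable exceptions in $\ell$, every cut $A$ and all finite $b\ge a\ge\tau_\ell$ satisfy*

$$\sum_{a\le n<b}\lambda_n\varepsilon^A_{n+1}\le\gamma_\ell\big(1+f_A(a,b)\big).\tag{12}$$

*Proof.* Take $\ell$ large enough that $\gamma:=\gamma_\ell\le1$, and put $\beta:=\gamma/\varphi_\ell$. Let $u_n:=\beta\lambda_n(\varepsilon^A_{n+1}-\gamma)$ if $n\ge\tau_\ell$ and step $n$ crosses $A$, and let $u_n:=0$ otherwise. On the former steps $\beta\lambda_n\le\gamma$. Hence $u_n\le1$, and Hoeffding's lemma gives $\mathbb E[e^{u_n}\mid\mathcal G_n]\le1$.

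Set $Q_0:=0$ and $Q_{n+1}:=\max\{0,Q_n+u_n\}$, so that $Q_b=\max_{a\le b}\sum_{a\le n<b}u_n$. The function $\psi(z):=e^z-1-z$ is nonnegative, vanishes at zero, and is at most $z^2$ for $z\le1$. Since $e^{Q_n}\ge1$,

$$\begin{aligned}\mathbb E[\psi(Q_{n+1})\mid\mathcal G_n]-\psi(Q_n)&\le e^{Q_n}\big(\mathbb E[e^{u_n}\mid\mathcal G_n]-1\big)-\mathbb E[u_n\mid\mathcal G_n]\\&\le\mathbb E[\psi(u_n)\mid\mathcal G_n]\le4\beta^2\lambda_n^2\,\mathbf 1\{n\ge\tau_\ell\}.\end{aligned}$$

Stop when $Q_n$ first reaches $\beta\gamma=\beta^2\varphi_\ell=(N+2)\log\ell$. By (11), this occurs with probability at most

$$\frac{C\ell^N\log\ell}{\psi((N+2)\log\ell)}=O(\ell^{-2}\log\ell).$$

If it does not occur, (12) holds. Take a union bound over cuts. □

For $x\in\mathbf 1^\perp$, write $x(A):=\sum_{i\in A}x_i$ and $w_k:=k(N-k)$, and define

$$\|x\|_*:=\max_{A\text{ a cut}}\frac{x(A)}{w_{|A|}}.$$

Singletons and their complements show that $\|x\|_\infty\le N\|x\|_*$, and clearly $\|x\|_*\le\|x\|_\infty$. Put $x_n:=R_n-\Pi\theta$.

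**Lemma 8 (Pathwise contraction).** *Suppose that on a finite interval $[a,b]$ we have $\|x_n\|_\infty\le B$ and $\lambda_n\le\gamma$, and that (12) holds with $\gamma$ in place of $\gamma_\ell$ for all cuts and all subintervals. Put $\mu:=F'(\Delta+2B)$ and $\Gamma':=\max\{4\gamma/\mu,\ \|x_a\|_*+\gamma\}$. Then $\|x_n\|_*\le\Gamma'$ throughout $[a,b]$. If also $f_A(a,b)\ge1$ for every cut, then*

$$\|x_b\|_*\le(1-2\mu/N^2)\,\Gamma'.$$

*Proof.* Let $\Gamma:=\max\{4\gamma/\mu,\ \max_{a\le n\le b}\|x_n\|_*\}$. Then $x_n(A')\le\Gamma w_{|A'|}$ for every $A'\subseteq V$, including $\varnothing$ and $V$. Fix a cut $A$ of size $k$, and define its slack $s_n:=\Gamma w_k-x_n(A)\ge0$.

Suppose $s_n\le\Gamma/2$, and take $i\in A$ and $j\notin A$. The constraints for $A\setminus\{i\}$ and $A\cup\{j\}$ give

$$x_{n,i}\ge\Gamma(w_k-w_{k-1})-\Gamma/2,\qquad x_{n,j}\le\Gamma(w_{k+1}-w_k)+\Gamma/2.$$

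Since $2w_k-w_{k-1}-w_{k+1}=2$, we obtain $x_{n,i}-x_{n,j}\ge\Gamma$. By the mean value theorem, a crossing match at this step satisfies $s_{n+1}-s_n\ge\lambda_n(\mu\Gamma-\varepsilon^A_{n+1})$. Other matches leave the slack unchanged.

If the slack is at most $\Gamma/2$ throughout $[a',n)$, then (12) and $\gamma\le\mu\Gamma/4$ yield

$$s_n\ge s_{a'}+\tfrac34\mu\Gamma f_A(a',n)-\gamma.$$

If the slack exceeds $\Gamma/2$ somewhere in $[a,n]$, consider the last such time. Either that time is $n$, or the next step lowers the slack by at most $\gamma$ and the preceding inequality applies afterwards. In both cases $s_n\ge\Gamma/2-2\gamma\ge\Gamma/4$, because $\mu\le1/4$. Altogether,

$$s_n\ge\min\big\{\Gamma/4,\ s_a+\tfrac34\mu\Gamma f_A(a,n)-\gamma\big\}.\tag{13}$$

If $\Gamma>4\gamma/\mu$, some cut has $s_n=0$ at some time. Then (13) gives $s_a\le\gamma$, so $\Gamma\le\|x_a\|_*+\gamma$. Hence $\Gamma\le\Gamma'$ in every case.

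If $f_A(a,b)\ge1$, (13) gives $s_b\ge\mu\Gamma/2$. The last assertion follows from $w_k\le N^2/4$. □

*Proof of Theorem 2.* As in (8), $\mathbb E[\|x_{n+1}\|^2\mid\mathcal G_n]\le\|x_n\|^2+2\lambda_n^2$. Optional stopping and (11) give

$$\mathbb P\big(\sup_n\|x_n\|\ge B\big)\le(N\Delta^2+C)/B^2.$$

Choose $B$ to make this at most $\delta/2$. Choose $\ell_0$ and $M_1$, depending only on $N$ and $\delta$, so that the exceptions in Lemmas 5–7 for $\ell\ge\ell_0$ and $M\ge M_1$ have total probability at most $\delta/2$. Work outside all these events.

Put $\mu:=F'(\Delta+2B)$ and $\zeta:=\mu/N^2$. Increase $\ell_0$ so that, for $\ell\ge\ell_0$, the sequence $\gamma_\ell$ is decreasing and

$$\gamma_\ell/\gamma_{\ell^+}\le\min\{3/2,\ (1-\zeta)/(1-2\zeta)\}.$$

Set $\ell_{j+1}:=\ell_j^+$, and let $y_j:=\|x_{\tau_{\ell_j}}\|_*/\gamma_{\ell_j}$ whenever $\tau_{\ell_j}<\infty$. If $\tau_{\ell_{j+1}}<\infty$, Lemmas 6–8 give

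$$y_{j+1}\le(1-\zeta)\max\{4/\mu,\ y_j+1\}.$$

Since $4/\mu\le1/\zeta$, it follows that $(y_{j+1}-1/\zeta)_+\le(1-\zeta)(y_j-1/\zeta)_+$. As $y_0\le B/\gamma_{\ell_0}$, we have $y_j\le1/\zeta+1$ beyond a deterministic index. For such $j$, the first part of Lemma 8 and $1/\zeta\ge16$ give

$$\|x_n\|_*\le\frac{9\gamma_{\ell_j}}{8\zeta},\qquad \tau_{\ell_j}\le n<\tau_{\ell_{j+1}},$$

even if the right endpoint is infinite. A time $n\ge\tau_\ell$ lies in such an interval with $\ell_{j+1}>\ell$, so $\gamma_{\ell_j}\le\frac32\gamma_\ell$. Thus, for all $\ell$ beyond a threshold depending only on $N,\Delta,\delta$,

$$\|x_n\|_\infty\le2N^3\gamma_\ell/\mu\qquad\text{for all }n\ge\tau_\ell.\tag{14}$$

In particular, $\|x_n\|_\infty\le1/2$ from some deterministic level $\ell$ onwards. Repeat the argument from that level with $B=1/2$. This gives (14), beyond a new deterministic threshold, with $\mu=F'(\Delta+1)\ge e^{-\Delta-1}/4$.

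Finally, suppose $\kappa_n=M$ is large and put $\ell:=\lfloor\log^2M\rfloor$. Lemma 5 gives $n\ge\tau_\ell$, and

$$\gamma_\ell^2\le(1+o(1))(N+2)\frac{\log\log M}{M}\le\frac{9N}{4}\,\frac{\log\log M}{M}.$$

Substitution in (14) proves (4), since $12e<33$. □

### A.4 Misspecification

Let $\underline\rho_n$ be the smallest distance between two tags. In this subsection constants may also depend on $q$.

**Lemma 9 (Gains equalise).** *Under (5), $\varphi(\underline\rho_n)/\varphi(\rho_n)\to1$ almost surely.*

*Proof.* Tags are constant between redraws, so there are infinitely many redraws. Write $\rho^{(k)}$ and $\underline\rho^{(k)}$ for the values after the $k$th. We use two observations.

First, if edge $e$ currently has gap at least $t$ times the range, then by (10) it is redrawn next with probability at least $q_e\exp(-\sqrt{\log(1/t)})$. Second, a redraw with gap $g$ places each new tag at distance at least $tg$ from every other tag, except with probability at most $4Nt$.

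From any configuration with range $\rho$, choose an edge with gap at least $\rho/N$. Extend it to an ordered spanning tree in which each later edge attaches one new vertex. Put $t:=1/(8N)$. By the two observations, with probability bounded below by a positive constant, the next $N-1$ redraws follow this tree in order and each achieves separation $tg$. Indeed, by induction, after $j$ of them every visited vertex is at distance at least $t^j\rho/N$ from all others, which also bounds the next gap from below. At the end, the smallest distance is at least $t^{N-1}/N$ times the range.

By Borel–Cantelli, for all large $k$ such a configuration occurs within the $O(\log k)$ redraws preceding the $k$th. The second observation with $t=k^{-2}$ also gives $\underline\rho^{(k)}\ge k^{-2}\underline\rho^{(k-1)}$ eventually. Hence, almost surely,

$$\log\big(\rho^{(k)}/\underline\rho^{(k)}\big)=O(\log^2k).\tag{15}$$

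Put $L_k:=\log(1/\rho^{(k)})$. By (15), each of the first $k$ redraws has gap at least $\exp(-L_k-O(\log^2k))$. Lemma 2, Markov's inequality and Borel–Cantelli show that, for all large integers $\ell$, at most $\ell^{N+1}$ redraws have gap at least $e^{-\ell}$. Therefore $L_k\ge\frac12k^{1/(N+1)}$ eventually. It follows that $\sqrt{L_k+O(\log^2k)}-\sqrt{L_k}\to0$, as required. □

*Proof of Theorem 3.* Put $a_n:=\varphi(\rho_n)$. Every gain available at step $n$ lies between $\varphi(\underline\rho_n)$ and $a_n$. Lemma 9 therefore gives

$$\mathbb E[R_{n+1}-R_n\mid\mathcal F_n]=-a_n\big(\nabla\mathcal L_q(R_n)+b_n\big),$$

where $b_n$ is $\mathcal F_n$-measurable and tends to zero almost surely. Since there are infinitely many redraws, $\sum a_n\ge\sum\lambda_n=\infty$. Lemma 9 and (11) give $\sum a_n^2<\infty$.

Fix $\eta>0$. Convexity and uniqueness of $z_q^*$ supply $c>0$ such that

$$x^\top\nabla\mathcal L_q(z_q^*+x)\ge\mathcal L_q(z_q^*+x)-\mathcal L_q(z_q^*)\ge c\|x\|$$

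for $x\in\mathbf 1^\perp$ with $\|x\|\ge\eta$. Let $H_n:=(\|R_n-z_q^*\|-\eta)_+$. Squared distance to a ball has a $2$-Lipschitz gradient, and $\|R_{n+1}-R_n\|^2\le2a_n^2$, so

$$\mathbb E[H_{n+1}^2\mid\mathcal F_n]\le H_n^2-ca_nH_n+a_nH_n(2\|b_n\|-c)_++2a_n^2.$$

The third term is eventually zero. By Robbins–Siegmund, $H_n$ converges and $\sum a_nH_n<\infty$, so $H_n\to0$. Let $\eta$ decrease to zero along a sequence. □

### A.5 Failure of clock rules

*Proof of Proposition 2.* Choose $T_k$ so that $T_k$ fair coin flips contain a run of $2^{k+4}$ heads with probability at least $1-2^{-k}$. Build phase $k$ of the schedule as follows.

1. Play $(1,2)$ and $(3,4)$ once each.
2. Repeatedly play whichever of these pairs contains a participant with the largest current gain. Stop when all gains are below $2^{-k}$, or after $T_k$ matches.
3. Play one match between the leagues, cycling through the four possible pairs from phase to phase.

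The gains depend only on earlier pairings, so this schedule is deterministic. Every pair meets infinitely often. Suppose that the rule is almost surely consistent for both strength vectors.

Take $\theta=0$, and consider a phase whose second part lasts $T_k$ matches. While both internal rating differences lie in $[-1,1]$, each win by participant 1 or 3 in this part raises their sum by at least $2^{-k}(1-F(1))>2^{-k-2}$. A run of $2^{k+4}$ such wins therefore forces one difference out of $[-1,1]$. If infinitely many phases lasted this long, Borel–Cantelli would contradict consistency. Hence the gains at matches between the leagues are summable.

Consistency at $\theta=0$ also forces the gains actually used to tend to zero, since the absolute residual tends to $1/2$. Choose $n_0$ after which all gains used are at most one, and the larger gains of the remaining matches between the leagues sum to at most $1/8$.

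Couple runs $R$ and $R'$ under $\theta=0$ and $\theta=(1,1,0,0)$. Give them identical outcomes within the leagues, where their laws agree, and independent outcomes between the leagues. With positive probability they agree through time $n_0$. Put $Z_n:=R_n-R'_n$. By the mean value theorem, a later match between $i$ and $j$ gives

$$Z_{n+1,i}=(1-t)Z_{n,i}+tZ_{n,j}+\lambda_{n,i}(Y_{n+1}-Y'_{n+1}),\qquad 0\le t\le\lambda_{n,i}/4,$$

and similarly for $j$. Thus $\|Z_n\|_\infty$ can grow only at matches between the leagues. With positive probability it never exceeds $1/8$. This contradicts $R_{n,1}-R_{n,3}\to0$ and $R'_{n,1}-R'_{n,3}\to1$. □
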